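\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Work}{Work}

\begin{document}

\title{On optimal unbiased likelihood estimators for tall data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metropolis-Hastings remains exact on a tall dataset if the likelihood is replaced by a non-negative unbiased estimate computed from a subsample. Bardenet, Doucet and Holmes examined two such estimators, one of them derived from Firefly Monte Carlo, and found their variance hard to control. We ask how good \emph{any} estimator can be. We consider estimators that learn about the data only by reading log-likelihood terms, each lying within a known distance of a proxy. We define their work as the worst-case mean number of reads times the worst-case relative second moment. First, we find the least work among all adaptive, possibly signed, unbiased estimators, with a constant that is exact as the optimal subsample size grows. It is attained by the Firefly estimator, once its lower bound is deliberately loosened. For $n$ terms and a common distance $c$, with $n$ and $nc$ large, the least work is asymptotically $ns^2e^{1-s^2}$ if $s^2=nc^2\leq1$. Otherwise it is $n$, the work of reading everything. Second, for a common distance with $nc\to\infty$ and $nc^2$ bounded, we prove a convolution theorem. Under an explicit distribution of the data, the noise of every non-negative unbiased estimator asymptotically contains a lognormal factor whose variance is set by the number of reads. The loosened Firefly estimator has no other noise. These results concern one parameter value at a time, and do not limit samplers that correlate successive estimates or subsample the acceptance ratio.
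\end{abstract}

\tableofcontents

\section{Introduction}

When a dataset consists of a large number $n$ of conditionally independent observations, one evaluation of the likelihood is already expensive, and the Metropolis-Hastings (MH) algorithm needs one per iteration. Pseudo-marginal MH \citep{Bea03,AnRo09} offers a way to save on this cost without changing the target, since it only needs a non-negative unbiased estimate of the likelihood. In their study of MCMC for tall data, \citet[Section 4]{BDH15} try this route twice. They first debias the exponential of a subsampled log-likelihood with a randomly truncated series, and show that the relative variance is typically exponential in $n$. They then turn the Firefly sampler of \citet{MaAd14} into an unbiased estimator, and conclude that its variance is acceptable only if the lower bounds it uses are very tight.

Each of these findings is about one construction. They leave open whether a better construction would succeed, for instance one that chooses its points adaptively, stops at a random time, or may return negative values. We thus ask what the best unbiased subsampling estimator of a likelihood is, and when it improves on reading the whole dataset. We answer both questions for estimators that access the data only by reading the differences between log-likelihood terms and given proxies, when these differences are bounded. The answers are asymptotic in the optimal subsample size, and sharp in their constants.

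Section~\ref{s:setting} defines the class of estimators and the criterion, and reviews earlier work. In Section~\ref{s:firefly}, we retune the Firefly estimator of \citet{BDH15}, and find that it should be given a lower bound much looser than the best available one. Section~\ref{s:lower} contains our main result: to first order, no unbiased estimator has a smaller product of worst-case cost and worst-case relative second moment. This gives a sharp threshold beyond which subsampling brings no gain. In Section~\ref{s:convolution}, for a bound common to all data points, we go from the second moment to the whole distribution of the noise, and deduce a sharp bound on pseudo-marginal acceptance rates. Section~\ref{s:examples} applies the results to logistic regression. Proofs are in the appendices.

\section{Unbiased likelihood estimation from subsamples}
\label{s:setting}

\subsection{Subsampling estimators}

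Let $\ell_i(\theta)=\log p(x_i\vert\theta)$, for $1\leq i\leq n$. Following \citet[Section 7]{BDH15}, we assume that proxies $\hat\ell_i(\theta)$ are available, such as Taylor expansions, whose sum is cheap to compute. We fix $\theta$ and define the \emph{residuals} and their sum,
\[
y_i=\ell_i(\theta)-\hat\ell_i(\theta),\qquad S=\sum_{i=1}^n y_i .
\]
Estimating the likelihood amounts to estimating $e^S$.

A \emph{subsampling estimator} draws a random seed $\omega$ independently of $y=(y_1,\dots,y_n)$, reads residuals one at a time, and eventually returns a real number $Y$. The next index, the decision to stop and the value returned are arbitrary measurable functions of $\omega$ and of the residuals read so far. We write $\mathcal A$ for the set of indices read, $T=|\mathcal A|$, and $\cF$ for the $\sigma$-field generated by $\omega$, $\mathcal A$ and the residuals read. The only structural fact we use is that, for every fixed set $A$,
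\begin{equation}
\one_{\{\mathcal A=A\}}\ \text{ and }\ Y\one_{\{\mathcal A=A\}}\ \text{ are functions of }\ \big(\omega,(y_i)_{i\in A}\big).
\label{e:structure}
\end{equation}
The \emph{noise} of the estimator is $W=Ye^{-S}$. Its \emph{cost} is $N=\max(T,1)$, so that a call that reads nothing is still charged one unit.

\subsection{The work of an estimator}

We describe what is known beforehand by a class $\cQ$ of distributions of $y$. An estimator is \emph{unbiased on $\cQ$} if $\E_QW=1$ for all $Q\in\cQ$. We consider two classes.

\begin{description}
\item[The box.] Given $c_1,\dots,c_n>0$, the class $\mathcal B(c)$ consists of the point masses at the vectors $y$ with $|y_i|\leq c_i$ for all $i$. Unbiasedness on $\mathcal B(c)$ is the usual requirement that $\E Y=e^S$ for every dataset that satisfies the bounds.
\item[A neighbourhood of a model.] Let $Q$ be a product distribution under which
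\begin{equation}
\E y_i=0,\qquad \Var y_i=\sigma_i^2>0,\qquad |y_i|\leq K\sigma_i ,
\label{e:model}
\end{equation}
for some $K\geq 1$. Nonzero means can be absorbed into the proxies. The class $\mathcal V_\eps(Q)$ consists of the product distributions whose marginals have densities in $[e^{-\eps},e^{\eps}]$ with respect to those of $Q$.
\end{description}
The second class serves to show that our conclusions are not an artefact of the corners of the box.

In the spirit of \citet{GlWh92}, we define the \emph{work} of an estimator by
\begin{equation}
\Work(Y;\cQ)=\sup_{Q\in\cQ}\E_QN\ \times\ \sup_{Q\in\cQ}\E_QW^2 ,
\label{e:work}
\end{equation}
and let $\Work^\star(\cQ)$ be its infimum over the estimators that are unbiased on $\cQ$. Reading everything has work $n$.

The second moment is the natural measure of noise here. In importance sampling, it multiplies the second moment of the weights. For pseudo-marginal MH, its role was identified by \citet{DeLe18} and quantified by \citet{She24}. If the law of $W\geq0$ does not depend on $\theta$ and the ideal chain has right spectral gap $\gamma$, then the asymptotic variance of a function of $\theta$ with unit posterior variance is at most $4\E W^2/\gamma-1$. Under mild conditions, it is also bounded below by an increasing affine function of $\E W^2$ \citep[Theorem 1 and Corollary 1]{She24}.

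Note that a bound on the mean cost cannot force an exponentially large variance. The estimator that returns $e^S/p$ with probability $p$, and $0$ otherwise, reads $pn$ points on average and has $\E W^2=1/p$. This is why we study the product \eqref{e:work}, and why a lower bound has to allow for very irregular subsample sizes.

\subsection{Earlier work}

\citet{JaTh15} determine when non-negative unbiased estimators of functions of a mean exist. Among constructions, the Poisson estimator \citep{Wag87,Pap11} is the standard one for the exponential. \citet{QTVKD21} develop it for tall data, and improve on the truncated series of \citet{BDH15}. \citet{QKVT19} use an approximately unbiased estimator instead. These papers tune an estimator within a given family, and do not compare it to all others.

Lower bounds are known for related problems. \citet{ZCD20} bound the subsample size of exact acceptance tests, up to an unspecified constant, in a class that excludes pseudo-marginal chains. \citet{JPS20} bound the overall cost of subsampling chains, up to logarithmic factors. Unlike us, they let the chain exploit precomputed summaries of the data. Neither result identifies an optimal likelihood estimator or a threshold.

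Our closest antecedent is in survey sampling, where \citet{GoJo65} give a sharp lower bound on the model-averaged variance of design-unbiased estimators of the sum $S$. Theorem~\ref{t:lower} can be read as a counterpart for $e^S$ that allows adaptive designs. Its proof builds on the change-of-measure argument of \citet{Ham50} and \citet{ChRo51}. Theorem~\ref{t:convolution} is modelled on the convolution theorem of \citet{Haj70}.

\section{A loosened Firefly estimator}
\label{s:firefly}

\subsection{Definition}

Given lower bounds $B_i\leq e^{\ell_i}$, the estimator of \citet[Section 4.3]{BDH15} is
\begin{equation}
\prod_{i=1}^n\left(\frac{e^{\ell_i}-B_i}{\lambda_i}\right)^{z_i}\left(\frac{B_i}{1-\lambda_i}\right)^{1-z_i},
\label{e:fireflyOriginal}
\end{equation}
where the $z_i$ are independent Bernoulli variables with means $\lambda_i$. In their derivation, $1-\lambda_i$ is the integral of the lower bound over the data space. However, \eqref{e:fireflyOriginal} is unbiased for any $\lambda_i\in(0,1)$, so no integral is needed. We can therefore choose $\lambda_i$ first, and then set $B_i=(1-\lambda_i)e^{\hat\ell_i}$. After division by the proxy likelihood, this gives
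\begin{equation}
Y_\lambda=\prod_{i:\,z_i=1}\left(1+\frac{e^{y_i}-1}{\lambda_i}\right),
\label{e:firefly}
\end{equation}
which also makes sense for $\lambda_i=1$. The estimator $Y_\lambda$ only reads the residuals with $z_i=1$. It is an analogue of the Poisson estimator for sampling without replacement.

\subsection{Tuning}

Given scales $\sigma_1,\dots,\sigma_n>0$, let $m$ be the positive solution of
\begin{equation}
m=\sum_{i=1}^n\min(1,\sigma_i\sqrt m).
\label{e:m}
\end{equation}
It exists and is unique, because the right-hand side divided by $m$ decreases continuously and strictly from $\infty$ to $0$. We set
\begin{equation}
\lambda_i=\min(1,\sigma_i\sqrt m),\qquad
v=\sum_{i=1}^n\sigma_i^2\,\frac{1-\lambda_i}{\lambda_i},\qquad M=me^{v}.
\label{e:M}
\end{equation}
Thus $m$ is the mean subsample size, and points are sampled in proportion to their scales, as in Neyman allocation. Since $v=m^{-1}\sum_i\lambda_i(1-\lambda_i)$, the Cauchy-Schwarz inequality gives $0\leq v\leq1-m/n$. It follows that $M\leq n$, with equality if and only if $m=n$, that is, if and only if $\sigma_i\geq n^{-1/2}$ for all $i$.

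\begin{prop}
\label{p:firefly}
Let $K\geq1$, $\eps\geq0$ and $m\geq K^2$. Let the $y_i$ be independent, possibly constant, with $|y_i|\leq K\sigma_i$ and $\E y_i^2\leq e^{\eps}\sigma_i^2$. With the tuning \eqref{e:M}, the estimator $Y_\lambda$ is non-negative and satisfies
\[
\E W=1,\qquad \E N\leq m+1,\qquad \E W^2\leq\exp\left[e^{\eps}\left(1+2K/\sqrt m\right)v\right].
\]
\end{prop}

Proposition~\ref{p:firefly} is proved in Appendix~A. It says that $Y_\lambda$ has work at most about $M$ when $m$ is large.

\subsection{Why the bound should be loose}

Consider the box with a common bound $c_i=c$, take $\sigma_i=c$, and write
\[
R=nc,\qquad s^2=nc^2 .
\]
If $s\leq1$, then $m=R^2$, $\lambda_i=s^2$ and $v=1-s^2$. For large $R$, the estimator reads $R^2$ points on average and has $\E W^2\leq e+o(1)$. Its lower bound sits below the proxy by a relative amount $s^2=Rc$, about $R$ times more than necessary.

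Compare this with \eqref{e:fireflyOriginal} for the tightest valid bound $B_i=e^{\hat\ell_i-c}$ and any common $\lambda$. The $i$-th factor has relative second moment $1+(q_i-\lambda)^2/[\lambda(1-\lambda)]$, where $q_i=1-B_ie^{-\ell_i}$ ranges over $[0,q]$, with $q=1-e^{-2c}$. Take all $q_i=0$ if $\lambda\geq q/2$, and all $q_i=q$ otherwise. In both cases,
\[
\E W^2\geq(1+q/2)^n=e^{(1+o(1))R}\qquad\text{as }c\to0 .
\]
Accurate proxies are thus valuable, as \citet{BDH15} observed, but turning them into the tightest possible lower bound makes the worst-case variance exponential in $R$.

\section{No unbiased estimator does better}
\label{s:lower}

\subsection{A sharp lower bound}

\begin{theo}
\label{t:lower}
Let $Q$ be a product distribution satisfying \eqref{e:model}, and define $m$ and $M$ by \eqref{e:m} and \eqref{e:M}. Assume that $m\geq1$ and
\begin{equation}
\eps=\left(\frac{4K(2+\log m)}{\sqrt m}\right)^{2/3}<\frac17 .
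\label{e:eps}
\end{equation}
Then every subsampling estimator with $\E_{Q'}|W|\geq1$ for all $Q'\in\mathcal V_\eps(Q)$ satisfies
\[
\Work\big(Y;\mathcal V_\eps(Q)\big)\geq(1-7\eps)M .
\]
\end{theo}

\begin{coro}
\label{c:minimax}
Let $\cQ$ be either the class $\mathcal V_\eps(Q)$ of Theorem~\ref{t:lower}, or the box $\mathcal B(c)$, in which case set $\sigma_i=c_i$ and $K=1$. If $m\geq 1$ and \eqref{e:eps} holds, then
\[
(1-7\eps)M\ \leq\ \Work^\star(\cQ)\ \leq\ \Work(Y_\lambda;\cQ)\ \leq\ (1+2\eps)M .
\]
\end{coro}

Both proofs are in Appendix~B. The error $\eps$ depends on $m$ and $K$ only, so the corollary is uniform in $n$ and in the scales, however unequal they are. It shows that adaptivity, random stopping and negative values bring no gain to first order. A small bias does not help either: if $\E_{Q'}W\geq1-\delta$ on $\mathcal V_\eps(Q)$ for some $\delta<1$, then applying the theorem to $Y/(1-\delta)$ only costs a factor $(1-\delta)^2$.

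The proof compares three slightly different distributions of the data. We use unbiasedness under the middle one, the second moment under one neighbour, and the cost under the other. The best spacing between them depends on the number of points read, which is random. We therefore average over a Gaussian prior that is almost invariant under all the shifts we need, and this lets us use a different spacing for each subsample size.

\subsection{The threshold}

Corollary~\ref{c:minimax} takes a simple form for a common bound. Indeed, \eqref{e:m} then gives $m=\min(n,R^2)$.

\begin{coro}
\label{c:threshold}
Let $c_i=c$ for all $i$ and $s^2=nc^2$. If $n\to\infty$ and $nc\to\infty$, then
\[
\Work^\star(\mathcal B(c))=(1+o(1))\,nF(s^2),\qquad
F(x)=\begin{cases}xe^{1-x}&\text{if }x\leq1,\\ 1&\text{if }x\geq1.\end{cases}
\]
\end{coro}

The formula has a direct reading. A fraction $\lambda$ of the data determines $S$ up to a variance $s^2(1-\lambda)/\lambda$. Lognormal noise with this log-variance gives work $n\lambda\exp[s^2(1-\lambda)/\lambda]$, which is smallest at $\lambda=\min(1,s^2)$. Subsampling thus pays exactly when the proxies are accurate to better than $n^{-1/2}$ per data point. Because $F'(1)=0$, the gain sets in slowly: at $s^2=1/2$ it is below $18\%$.

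The corollary also settles the status of the Poisson estimator. With a Poisson number of uniform draws $i_j$, of mean $t$, the product $\prod_j(1+ny_{i_j}/t)$ has $\E W^2=\exp(n\sum_iy_i^2/t)$, whose maximum on the box is $e^{R^2/t}$. The minimum of $te^{R^2/t}$ is $eR^2$, which equals $e^{s^2}M$ when $s\leq1$. The Poisson estimator is therefore asymptotically optimal among all unbiased estimators when $s\to0$ and $R\to\infty$.

\section{Lognormal noise is unavoidable}
\label{s:convolution}

The usual tuning rules for pseudo-marginal MH assume that the noise is lognormal \citep{DPDK15,STRR15}. We now show that, for subsampling, this is the best case. Throughout this section, we consider boxes with a common bound $c=c_n$ such that
\begin{equation}
R=nc\to\infty\qquad\text{and}\qquad\sup_n\,nc^2<\infty .
\label{e:regime}
\end{equation}

\subsection{A convolution theorem}

Let $\Pi_n$ be the following distribution on the box. Draw $p\sim\text{Beta}(a,a)$ with $a=\sqrt R$. Given $p$, let the $y_i$ be independent, equal to $c$ with probability $p$ and to $-c$ otherwise. Define
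\[
V(t)=nc^2\,\frac{n-t}{t}\in[0,\infty],\qquad
L_\nu(z)=\exp\left(\sqrt \nu\,z-\nu/2\right),\qquad L_\infty(z)=0 .
\]
We write $L_\nu$ for the random variable $L_\nu(Z)$, where $Z\sim\cN(0,1)$.

\begin{theo}
\label{t:convolution}
Assume \eqref{e:regime}.
\begin{enumerate}
\item[(i)] Take any sequence of non-negative subsampling estimators that are unbiased on $\mathcal B(c)$, and let $y\sim\Pi_n$. Set $U=\E[W\vert\cF]$, so that $U\geq0$ and $\E U=1$. On an enlarged probability space, there is a standard Gaussian $Z$, independent of $\cF$ and hence of $(U,T)$, such that
\[
W-U\,L_{V(T)}(Z)\to0\quad\text{in probability.}
\]
\item[(ii)] Let $t=t_n\in(0,n]$ satisfy $V(t)\to \nu<\infty$, and let $\lambda_i=t/n$. Then $Y_\lambda$ has $\E T=t$ and is non-negative on the box for large $n$. Its noise converges in distribution to $L_\nu$ along every sequence of datasets in $\{-c,c\}^n$.
\end{enumerate}
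\end{theo}

Theorem~\ref{t:convolution} is proved in Appendix~C. The designer of an estimator controls $U$ and $T$, but not $Z$. Whichever points are read, and however the decision to stop is taken, a lognormal factor with log-variance $V(T)$ remains. The loosened Firefly estimator adds nothing to it.

\subsection{Consequences for acceptance rates}

For a non-negative noise $W$ with mean one and a stepsize $h>0$, let
\[
\alpha_h(W)=\E\min\left(W,e^{G}W'\right),
\]
where $W'$ is a copy of $W$, $G\sim\cN(-h^2/2,h^2)$, and the three variables are independent. This is the limiting acceptance rate of the pseudo-marginal random walk in the high-dimensional setting of \citet{STRR15}, where the law of the noise does not depend on $\theta$. Their efficiency criterion is $h^2\alpha_h(W)$ per unit cost. Without noise, it is maximized at $h_\star\approx2.38$ \citep{RGG97}. We use this criterion as a figure of merit for the law of $W$, and do not claim a new diffusion limit. Below, $\Phi$ is the standard Gaussian cdf, and the law of $W$ includes the draw of $y$ from $\Pi_n$.

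\begin{coro}
\label{c:acceptance}
In the setting of Theorem~\ref{t:convolution}(i), the following hold.
\begin{enumerate}
\item[(i)] If $V(T)\to \nu<\infty$ in probability, then $\limsup_n\E\min(W,k)\leq\E\min(L_\nu,k)$ for all $k>0$.
\item[(ii)] For each fixed $h>0$,
\[
\alpha_h(W)\leq\E\left[2\Phi\left(-\tfrac12\sqrt{h^2+2V(T)}\right)\right]+o(1).
\]
\item[(iii)] If $nc^2\to s^2>0$, then $h^2\alpha_h(W)\leq J(s)\,\E T/n+o(1)$ for each fixed $h>0$, where
\[
J(s)=\max_{h>0,\ \nu\geq0}\ \left(1+\frac{\nu}{s^2}\right)2h^2\,\Phi\left(-\tfrac12\sqrt{h^2+2\nu}\right).
\]
Equality holds asymptotically for $Y_\lambda$ with $\lambda_i=s^2/(s^2+\nu)$, where $(h,\nu)$ is a maximizer. The maximum is attained at $\nu=0$, that is by reading all the data, if and only if $s^2\geq h_\star^2/2\approx2.8$.
\end{enumerate}
\end{coro}

The proof is in Appendix~D. Part (i) says that $L_\nu$ is asymptotically smallest in the convex order. This is the order under which \citet{AnVi16} compare acceptance rates and asymptotic variances of pseudo-marginal chains. Part (iii) shows that changing the criterion moves the threshold from $s^2=1$ to $s^2\approx2.8$, while the optimal estimator stays in the family \eqref{e:firefly}.

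\section{Application to logistic regression}
\label{s:examples}

Let $\ell_i(\theta)=-\log(1+e^{-t_ix_i^T\theta})$, with covariates $x_i\in\mathbb R^d$ and labels $t_i\in\{-1,1\}$.

\subsection{A constant proxy}

Assume that the data are i.i.d.\ from the model at $\theta_0$, with bounded covariates and a positive definite Fisher information $I$. The cheapest proxy is $\hat\ell_i(\theta)=\ell_i(\theta_0)$, whose sum is a single stored number. We expand at $\theta_0$, and not at an estimate of it, so that the residuals are independent. At $\theta=\theta_0+\delta/\sqrt n$, with $\delta\neq0$ fixed,
\[
y_i=\delta^T\nabla\ell_i(\theta_0)/\sqrt n+\mathcal O(1/n)
\]
uniformly in the data. After centring, the law $Q$ of the residuals satisfies \eqref{e:model} with $K$ bounded and $n\sigma_i^2\to\delta^TI\delta$. Hence $m$ is of order $n$, $\eps\to0$, and Corollary~\ref{c:minimax} yields
\[
\frac1n\Work^\star\big(\mathcal V_\eps(Q)\big)\to F(\delta^TI\delta).
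\]
Subsampling therefore reduces the work if and only if $\delta^TI\delta<1$. In words, $\theta$ must lie within one posterior standard deviation of the reference point. This ellipsoid has mass at most $\P(\chi_d^2\leq1)$ under the Bernstein-von Mises approximation, since a ball has most Gaussian mass when it is centred. That bound is $0.39$ for $d=2$ and less than $2\times10^{-4}$ for $d=10$.

\subsection{A second-order Taylor proxy}

For the second-order expansion at a reference point $\theta_\star$, the derivative bound of \citet[Section 8.1]{BDH15} gives
\[
|y_i|\leq c_i=\tfrac1{24}\Vert x_i\Vert^3\Vert\theta-\theta_\star\Vert^3 .
\]
Let $R=\sum_ic_i$, and suppose $R\geq1$ and $R\max_ic_i\leq1$. Then $m=R^2$, $\lambda_i=Rc_i$ and $v=1-\sum_ic_i^2$. The estimator $Y_\lambda$ is non-negative, reads $R^2$ points on average, and has $\E W^2\leq e^{1+2/R}$ for every $n$. As $R\to\infty$, every estimator that is unbiased for all residuals within these bounds has work at least $(1-o(1))R^2e^{v}$.

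\section{Discussion}

We have determined, to first order, the least work needed to estimate a likelihood without bias by reading bounded residuals. One of the estimators considered by \citet{BDH15} already has the optimal form, provided its lower bound is chosen to match the sampling rate. When the residuals have scale $n^{-1/2}$ or more, no unbiased estimator improves on a full evaluation to first order, and any gain has to come from better proxies.

These statements have limits. They are asymptotic in $m$, and we have not optimized the error term: condition \eqref{e:eps} needs $m$ above $10^6$. The two suprema in \eqref{e:work} are taken separately. The proxies are fixed, so an estimator that exploits further precomputed summaries of the unread data falls outside our class. Finally, correlated pseudo-marginal chains \citep{DDP18,QTVKD21} and exact tests based on the acceptance ratio \citep{CVBDD19,ZCD20,PNS24} do not need an accurate estimate of the likelihood at each parameter value, so our bounds do not restrict their efficiency. It would be interesting to find the optimal \emph{pair} of correlated estimators, and to know what replaces the lognormal factor when the residuals are heavy-tailed.

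\appendix

\section*{Appendix A: proof of Proposition~\ref{p:firefly}}

The noise of $Y_\lambda$ is $W=\prod_iW_i$, where
\begin{equation}
W_i=1+\left(\frac{z_i}{\lambda_i}-1\right)(1-e^{-y_i}).
\label{e:Wi}
\end{equation}
These factors are independent and have mean one. Hence $\E W=1$ and
\[
\E W^2=\prod_{i}\left[1+\frac{1-\lambda_i}{\lambda_i}\,\E(1-e^{-y_i})^2\right].
\]
If $\lambda_i=1$, then $W_i=1$. Otherwise $\lambda_i=\sigma_i\sqrt m<1$, so that $|y_i|\leq\lambda_i$ and $|y_i|\leq K/\sqrt m\leq1$. The first inequality gives $1+(e^{y_i}-1)/\lambda_i\geq1+y_i/\lambda_i\geq0$, so $Y_\lambda\geq0$.

The function $x\mapsto(e^x-1)^2/x^2$ is convex on $[0,1]$, equals $1$ at $0$, and is below $3$ at $1$. The second inequality thus gives
\[
(1-e^{-y_i})^2\leq(e^{|y_i|}-1)^2\leq y_i^2\left(1+2K/\sqrt m\right).
\]
The bound on $\E W^2$ follows from $1+x\leq e^x$. Finally, $\E N\leq1+\sum_i\lambda_i=1+m$.

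\section*{Appendix B: proofs of Theorem~\ref{t:lower} and Corollary~\ref{c:minimax}}

Set
\[
r=2+\log m,\qquad \bar\tau=r/\sqrt m,\qquad b=\eps/(4K).
\]
By \eqref{e:eps}, $\bar\tau=b\sqrt\eps\leq b/2$. We also define
\[
\Psi(\tau)=\sum_{i=1}^n\left[\tau^2-(\tau-\sigma_i)_+^2\right]\geq 0,\qquad\tau\geq0 .
\]
Its derivative $2\sum_i\min(\tau,\sigma_i)$ is nondecreasing, so $\Psi$ is convex. By \eqref{e:m} and \eqref{e:M}, $\Psi(m^{-1/2})=1+v$ and $\Psi'(m^{-1/2})=2\sqrt m$. Therefore
\begin{equation}
\Psi(\tau)\geq v-1+2\tau\sqrt m .
\label{e:tangent}
\end{equation}

\paragraph{Step 1: tilted distributions.}
Let $\xi_i=y_i/\sigma_i$ and $\kappa_i(x)=\log\E_Qe^{x\xi_i}$. For $\eta\in\mathbb R^n$, let $Q_\eta$ have density $\prod_ie^{\eta_i\xi_i-\kappa_i(\eta_i)}$ with respect to $Q$. We write $\E_\eta$ and $\P_\eta$ for expectations and probabilities over both $y\sim Q_\eta$ and the seed. If $\Vert\eta\Vert_\infty\leq2b$, then $|\eta_i\xi_i|$ and $|\kappa_i(\eta_i)|$ are at most $\eps/2$, so $Q_\eta\in\mathcal V_\eps(Q)$.

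The derivatives $\kappa_i''$ and $\kappa_i'''$ are the variance and third central moment of the tilted $\xi_i$. Hence $|\kappa_i'''|\leq2K\kappa_i''$. As $\kappa_i''(0)=1$,
\begin{equation}
e^{-\eps}\leq\kappa_i''(x)\leq e^{\eps}\qquad\text{for }|x|\leq2b .
\label{e:curvature}
\end{equation}

\paragraph{Step 2: a three-point inequality.}
Fix a set $A$, and write $\one_A$ for the indicator of $\{\mathcal A=A\}$. Fix $\tau\in(0,\bar\tau]$, and let $u_i=(\tau-\sigma_i)_+$. We claim that for $\Vert\eta\Vert_\infty\leq b$,
\begin{equation}
\big(\E_\eta[|W|\one_A]\big)^2\leq\E_{\eta-u}[W^2\one_A]\ \P_{\eta+u}(\mathcal A=A)\ \exp\left[e^{\eps}\tau^2|A|-e^{-\eps}\Psi(\tau)\right].
\label{e:threePoint}
\end{equation}
Let $X=|Y|\one_A\exp(-\sum_{i\in A}y_i)$ and $D_\eta=\prod_{i\in A}e^{\eta_i\xi_i-\kappa_i(\eta_i)}$. By \eqref{e:structure}, we can integrate out the residuals outside $A$, which gives
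\begin{align*}
\E_\eta[|W|\one_A]&=\E_0[XD_\eta]\prod_{i\notin A}e^{\kappa_i(\eta_i-\sigma_i)-\kappa_i(\eta_i)},\\
\E_{\eta-u}[W^2\one_A]&=\E_0[X^2D_{\eta-u}]\prod_{i\notin A}e^{\kappa_i(\eta_i-u_i-2\sigma_i)-\kappa_i(\eta_i-u_i)},\\
\P_{\eta+u}(\mathcal A=A)&=\E_0[\one_AD_{\eta+u}].
\end{align*}
Moreover, $D_\eta^2=D_{\eta-u}D_{\eta+u}\exp(\sum_{i\in A}d_i)$, where, by \eqref{e:curvature},
\[
d_i=\kappa_i(\eta_i+u_i)+\kappa_i(\eta_i-u_i)-2\kappa_i(\eta_i)\leq e^{\eps}u_i^2 .
\]
Applying the Cauchy-Schwarz inequality to $\E_0[XD_\eta]$ yields \eqref{e:threePoint}, but with exponent $\sum_{i\in A}d_i+\sum_{i\notin A}\chi_i(\sigma_i)$, where
\[
\chi_i(z)=2\kappa_i(\eta_i-z)-2\kappa_i(\eta_i)-\kappa_i(\eta_i-u_i-2z)+\kappa_i(\eta_i-u_i).
\]
We have $\chi_i(0)=0$ and, for $z\geq 0$,
\[
\chi_i'(z)=-2\int_{\eta_i-u_i-2z}^{\eta_i-z}\kappa_i''(x)\,dx\leq0 .
\]
For $z\leq\tau-u_i=\min(\sigma_i,\tau)$, the interval of integration lies in $[-2b,2b]$, so $\chi_i'(z)\leq-2e^{-\eps}(u_i+z)$. Thus
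\[
\chi_i(\sigma_i)\leq\chi_i(\tau-u_i)\leq-e^{-\eps}(\tau^2-u_i^2).
\]
Since $u_i\leq\tau$, we also have $d_i\leq e^{\eps}\tau^2-e^{-\eps}(\tau^2-u_i^2)$. Summing these two bounds proves \eqref{e:threePoint}.

\paragraph{Step 3: a prior that absorbs the shifts.}
Let $(\mathsf B_t)$ be a standard Brownian motion, let $\beta^2=1/(2\eps\sqrt m)$, and set
\[
\eta_i=\beta\,\mathsf B_{(\bar\tau-\sigma_i)_+}.
\]
We write $\mathbf E$ and $\mathbf P$ for expectations and probabilities under this prior, which does not depend on $A$ or $\tau$. By the reflection principle and \eqref{e:eps}, the event $\Gamma=\{\Vert\eta\Vert_\infty\leq b\}$ satisfies
\begin{equation}
\mathbf P(\Gamma^c)\leq2\exp\left(-\frac{b^2}{2\beta^2\bar\tau}\right)=2\exp\left(-\frac{\eps^3m}{16K^2r}\right)=2e^{-r}\leq\frac1m .
\label{e:Gamma}
\end{equation}
The Gaussian variable $\zeta=(\mathsf B_{\bar\tau}-\mathsf B_{\bar\tau-\tau})/\beta$ has variance $2\eps\tau\sqrt m$, and $\Cov(\eta_i,\zeta)=u_i$. Tilting by $e^{\pm\zeta}$ thus translates $\eta$ by $\pm u$. For non-negative functions $f$ and $g$, this means
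\[
\mathbf E[f(\eta-u)e^{\zeta}]=e^{\eps\tau\sqrt m}\,\mathbf Ef(\eta),\qquad
\mathbf E[g(\eta+u)e^{-\zeta}]=e^{\eps\tau\sqrt m}\,\mathbf Eg(\eta).
\]
By the Cauchy-Schwarz inequality,
\[
\left(\mathbf E\sqrt{f(\eta-u)g(\eta+u)}\right)^2\leq e^{2\eps\tau\sqrt m}\ \mathbf Ef\ \mathbf Eg .
\]
We apply this to $f_A(\eta)=\E_\eta[W^2\one_A]$ and $g_A(\eta)=\P_\eta(\mathcal A=A)$, both set to zero when $\Vert\eta\Vert_\infty>2b$. On $\Gamma$ we have $\Vert\eta\pm u\Vert_\infty\leq2b$, so \eqref{e:threePoint} gives
\begin{equation}
\big(\mathbf E\left[\one_\Gamma\,\E_\eta[|W|\one_A]\right]\big)^2\leq e^{\Delta}\ \mathbf Ef_A\ \mathbf Eg_A,
\qquad \Delta=e^{\eps}\tau^2|A|-e^{-\eps}\Psi(\tau)+2\eps\tau\sqrt m .
\label{e:averaged}
\end{equation}

\paragraph{Step 4: choice of the shift.}
Let $N_A=\max(|A|,1)$ and $\tau=\min(N_A^{-1/2},\bar\tau)$, so that $\tau^2|A|\leq1$. We use $e^{\eps}\leq1+2\eps$, $e^{-\eps}\geq1-\eps$, \eqref{e:tangent} and $v\leq1$ to get
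\[
\Delta\leq2\eps-v-2\left[(1-2\eps)\tau\sqrt m-1\right].
\]
If $\tau=N_A^{-1/2}$, the bracket is at least $\log[(1-2\eps)\sqrt{m/N_A}]$, because $x-1\geq\log x$. If $\tau=\bar\tau$, it is at least $r/2-1=\frac12\log m$. In both cases,
\begin{equation}
e^{\Delta}\leq\frac{e^{2\eps}}{(1-2\eps)^2}\,\frac{N_A}{M}.
\label{e:Delta}
\end{equation}

\paragraph{Step 5: summing over $A$.}
On $\Gamma$, the assumption of the theorem gives $\E_\eta|W|\geq1$. Combining \eqref{e:Gamma}, \eqref{e:averaged} and \eqref{e:Delta},
\begin{align*}
1-\frac1m&\leq\sum_A\mathbf E\left[\one_\Gamma\,\E_\eta[|W|\one_A]\right]
\leq\frac{e^{\eps}}{(1-2\eps)\sqrt M}\sum_A\sqrt{\mathbf Ef_A}\,\sqrt{N_A\,\mathbf Eg_A}\\
&\leq\frac{e^{\eps}}{(1-2\eps)\sqrt M}\Big(\mathbf E\sum_Af_A\Big)^{1/2}\Big(\mathbf E\sum_AN_Ag_A\Big)^{1/2}.
\end{align*}
The last two sums equal $\E_\eta W^2$ and $\E_\eta N$ when $\Vert\eta\Vert_\infty\leq2b$, and vanish otherwise. By Step~1, they are bounded by the two suprema in \eqref{e:work}. Since $2/m\leq\eps$,
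\[
\Work\big(Y;\mathcal V_\eps(Q)\big)\geq(1-1/m)^2(1-2\eps)^2e^{-2\eps}M\geq(1-7\eps)M .
\]
This proves Theorem~\ref{t:lower}.

\paragraph{Proof of Corollary~\ref{c:minimax}.}
For $\mathcal V_\eps(Q)$, the lower bound is Theorem~\ref{t:lower}. For the box, apply the theorem to the uniform distribution $Q$ on $\prod_i\{-c_i,c_i\}$. Every member of $\mathcal V_\eps(Q)$ is a finite mixture of members of $\mathcal B(c)$. An estimator that is unbiased on the box is thus unbiased on $\mathcal V_\eps(Q)$, and its work there is no larger than on the box.

For the upper bound, \eqref{e:eps} gives $1/m\leq K/\sqrt m=\eps^{3/2}/(4r)\leq\eps/20$. Proposition~\ref{p:firefly} applies to all members of both classes. As $v\leq1$, it gives
\[
\Work(Y_\lambda;\cQ)\leq M\left(1+\frac{\eps}{20}\right)\exp\left(e^{1.1\eps}-1\right)\leq Me^{1.25\eps}\leq(1+2\eps)M .
\]

\section*{Appendix C: proof of Theorem~\ref{t:convolution}}

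Let $D=S-\E[S\vert\cF]$ and $\Lambda=e^{-D}/\E[e^{-D}\vert\cF]$. Since $Y$ is $\cF$-measurable, $W=U\Lambda$. We have to identify the conditional law of $\Lambda$.

By \eqref{e:structure}, the reading rule does not affect the posterior. If $t$ residuals were read and $k$ of them were positive, then $p\sim\text{Beta}(a+k,a+t-k)$ given $\cF$, and the unread residuals are i.i.d.\ given $p$. The conditional law of $\Lambda$ thus depends only on $n$, $t$ and $k$. Let $p_t=(a+k)/(2a+t)$, and call $(t,k)$ \emph{typical} if $|p_t-1/2|\leq a^{-1/4}$. Since $p_T=\E[p\vert\cF]$, we have $\E(p_T-1/2)^2\leq\Var p\leq1/(8a)$. The observed pair is therefore typical with probability tending to one.

\paragraph{Step 1: the conditional limit.}
We claim that, along any subsequence of $n$ and any typical pairs with $V(t)\to\nu\in[0,\infty]$,
\begin{equation}
\text{the conditional law of }\Lambda\text{ converges weakly to that of }L_\nu .
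\label{e:conditionalLimit}
\end{equation}
All expectations in this step are conditional on $\cF$. Reveal the unread residuals one by one, numbering them $j=t+1,\dots,n$. Let $\iota_j$ indicate that the $j$-th is positive, and let $p_j$ be the posterior mean of $p$ once it is revealed. Then $p_j-p_{j-1}=(\iota_j-p_{j-1})/(j+2a)$, and $S$ equals $2c(n+2a)p_n$ up to an additive constant. Hence
\[
D=\sum_{j=t+1}^n2w_j(\iota_j-p_{j-1}),\qquad w_j=c\,\frac{n+2a}{j+2a},
\]
which is a sum of martingale differences. By \eqref{e:regime}, $a\to\infty$ and $a/n\to0$. Comparing the sum with an integral gives
\[
\tilde V=\sum_{j=t+1}^nw_j^2=(1+o(1))\,nc^2\,\frac{n-t}{t+2a}.
\]
Note that $R^2/t=V(t)+nc^2$. If $\nu<\infty$, then $R^2/t$ is bounded, so $a/t\to0$ and $\tilde V\to\nu$. If $\nu=\infty$, then $t/n\to0$ and $\tilde V\sim R^2/(t+2a)\to\infty$.

If $\nu=0$, then $\E D^2\leq\tilde V\to0$. If $\nu>0$, then $n-t\to\infty$, and
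\[
\max_j\frac{w_j^2}{\tilde V}\leq(1+o(1))\left(\frac1{t+2a}+\frac1{n-t}\right)\to0 .
\]
The conditional variances of the increments sum to $\sum_j4w_j^2p_{j-1}(1-p_{j-1})$. Divided by $\tilde V$, this sum tends to one in $L^1$, because uniformly in $j$,
\[
\E(p_j-1/2)^2\leq\E(p-1/2)^2\leq a^{-1/2}+1/(8a).
\]
The martingale central limit theorem \citep[Corollary 3.1]{HaHe80} then shows that $D/\tilde V^{1/2}$ converges to $\cN(0,1)$.

For $\nu<\infty$, Hoeffding's lemma gives $\E e^{-2D}\leq e^{2\tilde V}$. Thus $e^{-D}$ is uniformly integrable, $\E e^{-D}\to e^{\nu/2}$, and \eqref{e:conditionalLimit} follows. For $\nu=\infty$, fix $\delta\in(0,1)$. The event $\delta\leq\Lambda\leq1/\delta$ confines $D$ to an interval of fixed length, so its probability tends to zero. Markov's inequality gives $\P(\Lambda>1/\delta)\leq\delta$. Hence $\Lambda\to0$ in probability, which is again \eqref{e:conditionalLimit}.

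\paragraph{Step 2: coupling.}
The randomized probability integral transform of $\Lambda$ given $\cF$ is a uniform variable $\Xi$, independent of $\cF$, such that $\Lambda$ is almost surely its conditional quantile of order $\Xi$. Let $Z=\Phi^{-1}(\Xi)$. Then $L_\nu(Z)$ is the quantile of order $\Xi$ of the law of $L_\nu$.

Weak convergence implies convergence of quantile functions almost everywhere, and $\nu\mapsto L_\nu(z)$ is continuous on $[0,\infty]$. By \eqref{e:conditionalLimit} and compactness of $[0,\infty]$, for each $\delta>0$,
\[
\P\left(|\Lambda-L_{V(T)}(Z)|>\delta\,\middle\vert\,\cF\right)\to0
\]
uniformly over typical pairs. Thus $\Lambda-L_{V(T)}(Z)\to0$ in probability. Since $U\geq0$ has mean one, it is tight, and multiplying by $U$ proves (i).

\paragraph{Step 3: proof of (ii).}
Let $\lambda=t/n$. Since $R^2/t$ is bounded, $c/\lambda=R/t\to0$. In particular $c\leq\lambda$ for large $n$, and then $Y_\lambda\geq0$ as in Appendix~A. In \eqref{e:Wi}, the variables $W_i-1$ are independent, centred, and bounded by $(e^c-1)/\lambda\to0$. Their variances sum to $(1+o(1))V(t)\to\nu$. Hence $\sum_i(W_i-1)$ converges to $\cN(0,\nu)$ by Lindeberg's theorem, and $\sum_i(W_i-1)^2\to\nu$ in probability by Chebyshev's inequality. Expanding the logarithm,
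\[
\log W=\sum_i(W_i-1)-\frac{1+o(1)}2\sum_i(W_i-1)^2
\]
converges in distribution to $\cN(-\nu/2,\nu)$.

\section*{Appendix D: proof of Corollary~\ref{c:acceptance}}

\paragraph{Proof of (i).}
Theorem~\ref{t:convolution} and the tightness of $U$ give $W-UL_\nu(Z)\to0$ in probability. The function $x\mapsto\min(x,k)$ is bounded, Lipschitz and concave on $[0,\infty)$. By Jensen's inequality conditionally on $Z$,
\[
\E\min(W,k)=\E\min(UL_\nu(Z),k)+o(1)\leq\E\min(L_\nu,k)+o(1).
\]

\paragraph{Proof of (ii).}
Let $G_1,G_2\sim\cN(-h^2/4,h^2/2)$ be independent of each other and of everything else. Under the tilt by $e^{G_1}$, the difference $G_2-G_1$ has the law of $G$. Hence
\begin{equation}
\alpha_h(W)=\E\min\left(We^{G_1},W'e^{G_2}\right)=\int_0^\infty\P\left(We^{G_1}>x\right)^2dx .
\label{e:square}
\end{equation}
The integrand is at most $\min(1,x^{-2})$. By dominated convergence, $\alpha_h$ is therefore continuous under weak convergence of non-negative variables with mean at most one. A Gaussian integral gives
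\[
\alpha_h(L_\nu)=2\Phi\left(-\tfrac12\sqrt{h^2+2\nu}\right),\qquad\nu\in[0,\infty].
\]
Let $H(x)=\P(\Lambda e^{G_1}>x\vert\cF)$. Then $\P(We^{G_1}>x)=\E[H(x/U)\one_{\{U>0\}}]$. Minkowski's inequality in $L^2(dx)$, followed by the Cauchy-Schwarz inequality and $\E U=1$, gives
\[
\alpha_h(W)\leq\left(\E\left[\sqrt U\,\Vert H\Vert_2\right]\right)^2\leq\E\Vert H\Vert_2^2 .
\]
By \eqref{e:square}, $\Vert H\Vert_2^2$ is the value of $\alpha_h$ at the conditional law of $\Lambda$. It is at most one, and by \eqref{e:conditionalLimit} it equals $2\Phi(-\frac12\sqrt{h^2+2V(T)})+o(1)$ uniformly over typical pairs. This proves (ii).

\paragraph{Proof of (iii).}
Let $s_n^2=nc^2$. For $t\geq1$ we have $n/t=1+V(t)/s_n^2$, so
\[
2h^2\,\Phi\left(-\tfrac12\sqrt{h^2+2V(t)}\right)\leq J(s_n)\,t/n .
\]
This also holds for $t=0$. Since $J(s_n)\to J(s)$, the bound follows from (ii). Theorem~\ref{t:convolution}(ii) and the continuity of $\alpha_h$ show that $Y_\lambda$ attains it.

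It remains to locate the maximum. Put $w=h^2+2\nu$ and $g(w)=\Phi(-\sqrt w/2)$. Up to a constant factor, we maximize
\begin{equation}
(s^2+\nu)(w-2\nu)\,g(w)=\left[s^2w+\nu(w-2s^2-2\nu)\right]g(w).
\label{e:objective}
\end{equation}
Let $\rho(w)=-wg'(w)/g(w)$. The ratio $\rho(w)/\sqrt w$ is a multiple of the Gaussian hazard rate at $\sqrt w/2$, so it increases with $w$. Consequently, $wg(w)$ has a unique maximizer $w_\star=h_\star^2$, at which $\rho(w_\star)=1$, and $\rho(w)\geq\sqrt{w/w_\star}$ for $w\geq w_\star$. The best value of \eqref{e:objective} with $\nu=0$ is $s^2w_\star g(w_\star)$.

If $2s^2<w_\star$, then $w=w_\star$ and a small $\nu>0$ give a strictly larger value. Suppose now that $2s^2\geq w_\star$. For $w\leq2s^2$, \eqref{e:objective} is at most $s^2wg(w)\leq s^2w_\star g(w_\star)$. For $w\geq2s^2$, it is at most $(w+2s^2)^2g(w)/8$, which equals $s^2wg(w)$ at $w=2s^2$. This upper bound is nonincreasing on $[2s^2,\infty)$, because $w$ times its logarithmic derivative is
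\[
\frac{2w}{w+2s^2}-\rho(w)\leq\frac{2w}{w+w_\star}-\sqrt{\frac{w}{w_\star}}\leq0 .
\]
The maximum is thus attained at $\nu=0$.

\end{document}
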